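# Limit theory for the extremal dependence measure of sample principal component scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Kokoszka estimated the extremal dependence measure (EDM) of two functional principal component scores from the $k$ largest of $n$ pairs of sample scores, and required $k$ to exceed a power of $n$. We consider iid regularly varying curves with finite variance and tail index $\alpha$. We assume that the two eigenvalues are simple and that the pair of scores inherits the tail of the curves. We show that the estimator is consistent whenever $k\to\infty$ and $k/n\to0$. For $\alpha>2$, under a bias condition on the scores, it is asymptotically normal if $k=O(n^\gamma)$ with $\gamma<\min(\alpha,2\alpha-4)/(\alpha+1)$. This exponent is sharp, so the published central limit theorem does not hold as stated. Under a stronger bias condition, placed on the curves, we find the limit law in all regimes; for $2<\alpha<4$ it can be stable. Under the same condition, a tail correction of the covariance operator gives an estimator that is asymptotically normal for every $\alpha>2$, with no further restriction on $k$.

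*AMS subject classifications:* primary 62G32; secondary 62G20, 62H25, 60F05.

*Keywords:* Extremal dependence, Functional scores, Regular variation, Stable limit.

## 1. Introduction

We begin with a summary of the results, which are formulated precisely in Section 3. Let $X_1,\dots,X_n$ be iid regularly varying curves with tail index $\alpha$, and let $D$ be the EDM of two of their functional principal component (FPC) scores. Kim and Kokoszka [9] proposed an estimator $\widehat D_n$ based on the $k$ largest pairs of sample scores. Their Theorems 1 and 2 assert its consistency and, under a bias condition on the scores, its asymptotic normality at the rate $\sqrt k$. Both require $\alpha>2$, $\alpha\ne4$, and $k/n^\gamma\to\infty$ for some $\gamma>\gamma(\alpha)$, where

$$\gamma(\alpha)=\frac{6-\alpha}{\alpha+2}\quad(2<\alpha<4),\qquad \gamma(\alpha)=\frac{\alpha-2}{2\alpha-2}\quad(\alpha>4).\tag{1}$$

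We assume finite variance, simple eigenvalues and a nondegenerate tail of the pair of scores (Assumption 1), and prove the following.

- Consistency holds whenever $k\to\infty$ and $k/n\to0$. The values $\alpha=2$ and $\alpha=4$ are included (Theorem 1).
- For $\alpha>2$, under the bias condition on the scores, asymptotic normality requires an *upper* bound on $k$. We find its sharp exponent (Theorem 2 and Proposition 1). In particular, Theorem 2 of [9] is false as stated.
- For $\alpha>2$, under a bias condition on the curves, we obtain the limit of $\widehat D_n$ in every regime. It is normal if $\mathrm E\|X\|^4<\infty$. If $2<\alpha<4$, a phase transition occurs near $k=n^{2-4/\alpha}$ (Theorem 3).
- Under the same conditions, a modified estimator is always asymptotically equivalent to the infeasible one that uses the true scores (Theorem 4).

We work in a separable Hilbert space $L^2$, and denote by $\mathcal S$ the space of Hilbert–Schmidt operators on it. Let $X$ be a generic mean zero curve, and set $(x\otimes x)(y)=\langle x,y\rangle x$. The covariance operator and its estimator are

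$$C=\mathrm E[X\otimes X],\qquad \widehat C=\frac1n\sum_{i=1}^nX_i\otimes X_i .$$

Their eigenvalues, in decreasing order, are $\lambda_l$ and $\hat\lambda_l$, with unit eigenfunctions $v_l$ and $\hat v_l$. Estimated eigenfunctions are always oriented so that $\langle\hat v_l,v_l\rangle\ge0$. The scores are $\langle X_i,v_l\rangle$, and the sample scores are $\langle X_i,\hat v_l\rangle$.

The EDM is due to Resnick [15], and Larsson and Resnick [12] proved the asymptotic normality of its estimator for observed vectors. The Hill estimator [6] has been studied for sample scores by Kim and Kokoszka [8], and for general approximate observations by Pere et al. [14], whose conditions bound the largest error in the sample. Kokoszka et al. [11] derived stable limits for $\widehat C$ and the $\hat v_l$ when $2<\alpha<4$. We need these limits jointly with a tail statistic. Principal components computed from the extremes alone [3, 4], and the extremal correlation of paired curves [10], address different questions.

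Two of our tools adapt known ideas. The treatment of an estimated index in an empirical process follows the general scheme of van der Vaart and Wellner [16]. The tail correction is an operator version of the estimator of a heavy-tailed mean due to Peng [13].

Section 2 sets up regular variation and the EDM. The main results are stated in Section 3. Section 4 contains preliminary results, and the proofs are completed in Section 5.

## 2. Regular variation and the EDM

Put $\rho=\|X\|$, $\rho_i=\|X_i\|$, $\bar F(t)=\Pr(\rho>t)$ and $b(t)=\inf\{x:\bar F(x)\le1/t\}$. Let $W$ be Pareto, $\Pr(W>x)=x^{-\alpha}$ for $x\ge1$. The curve $X$ is regularly varying with tail index $\alpha$ if the law of $X/t$ given $\rho>t$ converges weakly to that of $Z=W\Theta$, where $\|\Theta\|=1$ and $\Theta$ is independent of $W$. This is equivalent to the definition in [9]; see [7, 11].

With $d_P$ denoting the Prokhorov metric, set

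$$\Delta(t)=\sup_{r\ge t}d_P\big(\mathrm{Law}(X/r\mid\rho>r),\ \mathrm{Law}(Z)\big).$$

Regular variation means that $\Delta(t)\to0$. By Strassen's theorem [5, Section 11.6], for each $r\ge t$ there is a coupling of $Z$ with $Z'\sim\mathrm{Law}(X/r\mid\rho>r)$ such that

$$\Pr\big(\|Z'-Z\|>\Delta(t)\big)\le\Delta(t).\tag{2}$$

We use Karamata's theorem and Potter's bounds [2, Section 1.5] freely.

Fix $j\ne j'$ and any norm $|\cdot|$ on $\mathbb R^2$. Define operators from $L^2$ to $\mathbb R^2$ by

$$Ax=(\langle x,v_j\rangle,\langle x,v_{j'}\rangle),\qquad \widehat Ax=(\langle x,\hat v_j\rangle,\langle x,\hat v_{j'}\rangle).$$

Set $Y=AX$, $R=|Y|$ and $m=\mathrm E|A\Theta|^\alpha$, and assume $m>0$. The letter $B$ denotes a bounded operator from $L^2$ to $\mathbb R^2$. These operators form a separable Banach space.

Call $h:\mathbb R^2\setminus\{0\}\to\mathbb R$ *admissible* if it is positively homogeneous of degree zero, is Lipschitz on the unit circle, and has one-sided directional derivatives. Put $h(0)=0$. Throughout, $c$ is a constant whose value may change. An admissible function satisfies

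$$|h(y)-h(y')|\le c\,|y-y'|/|y|,\qquad y\ne0.\tag{3}$$

For $\alpha\ge1$, the function $h(y)|y|^\alpha$ is therefore locally Lipschitz, and so is

$$\mu(h,B)=m^{-1}\mathrm E\big[h(B\Theta)|B\Theta|^\alpha\big]$$

as a function of $B$. Note that $\mu(h,B/s)=s^{-\alpha}\mu(h,B)$ and $\mu(1,A)=1$.

The vector $Y$ is regularly varying, $\Pr(R>t)\sim m\bar F(t)$, and $\mathrm E[h(Y)\mid R>t]\to\mu(h,A)$; cf. [9, Proposition 3]. Thus $\mu(h,A)$ is the integral of $h$ against the angular measure of $Y$.

Fix an admissible $g$ and define

$$D(B)=\frac{\mu(g,B)}{\mu(1,B)},\qquad D=D(A),\qquad\sigma^2=\mu\big((g-D)^2,A\big).$$

The EDM corresponds to $g(y)=y_1y_2/|y|^2$. Its four quadrant components, for which [9] proves only consistency, correspond to $g(y)=\pm y_1^\pm y_2^\pm/|y|^2$. All of these functions are admissible.

Let $I(B)$ be the set of indices of the $k$ largest $|BX_i|$, with ties broken arbitrarily, and put

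$$\widehat D_n(B)=\frac1k\sum_{i\in I(B)}g(BX_i),\qquad\widehat D_n=\widehat D_n(\widehat A).$$

In [9], all terms tied with the $k$th largest are kept. Our proofs cover both versions. We always assume that $k\to\infty$ and $k/n\to0$.

## 3. The EDM for sample scores

**Assumption 1.** The $X_i$ are iid copies of $X$, which has mean zero, satisfies $\mathrm E\|X\|^2<\infty$, and is regularly varying with tail index $\alpha\ge2$. The eigenvalues $\lambda_j,\lambda_{j'}$ are positive and simple, and $m>0$.

**Theorem 1.** *Under Assumption 1, $\widehat D_n\xrightarrow{P}D$. More generally, $\widehat D_n(A_n)\xrightarrow{P}D$ for any random operators $A_n$ with $\|A_n-A\|\xrightarrow{P}0$.*

A limit law centered at $D$ requires control of the bias, even if the scores are observed.

**Assumption 2.** There are $u_n\to\infty$ such that, for $h=1$ and $h=g$,

$$\sqrt k\sup_{1/2\le s\le2}\Big|\frac nk\mathrm E\big[h(Y)I_{R>su_n}\big]-s^{-\alpha}\mu(h,A)\Big|\to0.$$

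This is the part of Assumption 4 of [9] that we need, stated uniformly in $s$. If that assumption is read as convergence on all relatively compact Borel sets, as in the proof in [9], the uniformity follows from the Vitali–Hahn–Saks theorem. Necessarily $u_n\sim m^{1/\alpha}b(n/k)$.

For $\alpha>2$, the rate of convergence of $\widehat C$ is

$$\delta_n=\frac{b(n)^2}{n}\quad(\alpha<4),\qquad\delta_n=\Big\{\frac1n\mathrm E\min(\rho,b(n))^4\Big\}^{1/2}\quad(\alpha\ge4).$$

Thus $\delta_n=n^{-\beta+o(1)}$ with $\beta=\min(1/2,1-2/\alpha)$, and $\delta_n\asymp n^{-1/2}$ if $\mathrm E\rho^4<\infty$. Set

$$\kappa(\alpha)=\frac{2\alpha\beta}{\alpha+1}=\frac{\min(\alpha,2\alpha-4)}{\alpha+1}.$$

We denote a standard normal variable by $N$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $\alpha>2$, and*

$$\sqrt k\,\delta_n\,\frac{b(n/\sqrt k)}{b(n/k)}\to0.\tag{4}$$

*Then $\sqrt k(\widehat D_n-D)\Rightarrow\sigma N$. Condition (4) holds if $k=O(n^\gamma)$ for some $\gamma<\kappa(\alpha)$.*

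The exponent cannot be increased.

**Proposition 1.** *Consider the EDM with the Euclidean norm and $(j,j')=(1,2)$. Let $\alpha>2$, $\kappa(\alpha)<\gamma<1$ and $k=\lfloor n^\gamma\rfloor$. There is an $X$ satisfying Assumptions 1 and 2, with $\sigma^2>0$, for which $\sqrt k(\widehat D_n-D)\xrightarrow{P}\infty$ along a subsequence. Moreover, $R$ is exactly Pareto and independent of $Y/R$.*

For $\alpha\ne4$ and $\gamma$ close to 1, this example satisfies all assumptions of Theorem 2 of [9]. The gap in the proof of that theorem is in Proposition 5 of [9]. The index set $B_n(k)$ is defined there on the scale $k^pb(n/k)$, while the test function is evaluated on the scale $b(n/k)$. The sum over this set therefore need not vanish.

The sample scores depend on all directions of $X$, and Assumption 2 controls only two of them. To go beyond $\kappa(\alpha)$, we place the bias condition on the curves.

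**Assumption 3.** For every $a>0$, $\sqrt k\,\Delta(a\,b(n/k))\to0$.

Assumption 3 implies Assumption 2 (Lemma 1). It restricts $k$ but not the distribution: for every regularly varying $X$, it holds if $k$ grows slowly enough.

As an example, let $X=W\xi$, where $\xi\not\equiv0$ is independent of $W$ and $\mathrm E\|\xi\|^{\alpha+\eta}<\infty$ for some $\eta>0$. Splitting on the event $\|\xi\|\le t$ gives $\Delta(t)=O(t^{-\eta})$, so any $k=o(n^{2\eta/(2\eta+\alpha)})$ is allowed. For Gaussian $\xi$, this includes $k=\lfloor n^\gamma\rfloor$ for every $\gamma\in(0,1)$.

To describe the limit when $\mathrm E\rho^4=\infty$, let $S$ be the random element of $\mathcal S$ such that, for $\Psi\in\mathcal S$ and $\psi(\theta)=\langle\theta\otimes\theta,\Psi\rangle_{\mathcal S}$,

$$\log\mathrm Ee^{\mathrm i\langle S,\Psi\rangle_{\mathcal S}}=\begin{cases}\mathrm E\displaystyle\int_0^\infty\big(e^{\mathrm ir^2\psi(\Theta)}-1-\mathrm ir^2\psi(\Theta)\big)\alpha r^{-\alpha-1}dr,&2<\alpha<4,\\[2mm]-\tfrac12\mathrm E\,\psi(\Theta)^2,&\alpha=4.\end{cases}\tag{5}$$

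It is $\alpha/2$-stable in the first case and Gaussian in the second. For $l\in\{j,j'\}$, let $Q_l$ be the inverse of $\lambda_l-C$ on $v_l^\perp$, extended by $Q_lv_l=0$. Put

$$\Lambda(\Psi)x=\big(\langle x,Q_j\Psi v_j\rangle,\langle x,Q_{j'}\Psi v_{j'}\rangle\big).$$

Let $\phi(y)=(g(y)-D)|y|^\alpha$, and let $\phi'(y;z)$ be its one-sided derivative at $y$ in the direction $z$. Define

$$\dot D(B)=m^{-1}\mathrm E\,\phi'(A\Theta;B\Theta),\qquad V=\dot D(\Lambda(S)).$$

**Theorem 3.** *Suppose that Assumptions 1 and 3 hold, $\alpha>2$, and $\sqrt k\,\delta_n\to\omega\in[0,\infty]$.*

*(i) If $\omega=0$, which is always the case if $\mathrm E\|X\|^4<\infty$, then $\sqrt k(\widehat D_n-D)\Rightarrow\sigma N$.*

*(ii) If $0<\omega<\infty$, then $\sqrt k(\widehat D_n-D)\Rightarrow\sigma N+\omega V$, with $N$ and $V$ independent.*

*(iii) If $\omega=\infty$, then $\delta_n^{-1}(\widehat D_n-D)\Rightarrow V$.*

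Suppose that $\phi$ is differentiable, as it is for the EDM with the Euclidean norm. Then $V$ is linear in $S$, and its law is given by (5) with

$$\psi(\theta)=\langle\theta,v_j\rangle\langle\theta,Q_jd_1\rangle+\langle\theta,v_{j'}\rangle\langle\theta,Q_{j'}d_2\rangle,\qquad d_p=m^{-1}\mathrm E[\partial_p\phi(A\Theta)\Theta].$$

It is nondegenerate unless $\psi(\Theta)=0$ a.s.

The stable regime occurs in very simple models. Let $X=W(\Theta_1v_1+\Theta_2v_2)$, where $(\Theta_1,\Theta_2)$ is a symmetric Euclidean unit vector with $\mathrm E\Theta_1\Theta_2=0$, $\mathrm E\Theta_1^2>\mathrm E\Theta_2^2$ and $\Pr(\Theta_1\Theta_2\ne0)>0$. Then $\Delta(t)=0$ for $t\ge1$, and $\lambda_l=\alpha\mathrm E\Theta_l^2/(\alpha-2)$. For the Euclidean EDM, $D=0$ and

$$\psi(\theta)=\theta_1\theta_2\,\frac{\mathrm E\Theta_2^2-\mathrm E\Theta_1^2}{\lambda_1-\lambda_2}=-\Big(1-\frac2\alpha\Big)\theta_1\theta_2 .$$

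Hence, for $2<\alpha<4$, the sequence $\sqrt k(\widehat D_n-D)$ is not tight if $k/n^{2-4/\alpha}\to\infty$. If $\alpha\le1+\sqrt{11/3}\approx2.91$, this applies to every $k$ allowed by (1).

The stable term is caused by the few largest curves, and it can be removed by replacing their norms with an extrapolated value. Let $I^*$ be the set of indices of the $k$ largest $\rho_i$, and let $\hat t$ be the $(k+1)$st largest of the $\rho_i$. Let $\hat\alpha$ be the Hill estimator, $\hat\alpha^{-1}=k^{-1}\sum_{i\in I^*}\log(\rho_i/\hat t)$. Define

$$\widetilde C=\frac1n\sum_{i\notin I^*}X_i\otimes X_i+\frac{\hat\alpha}{\hat\alpha-2}\,\frac{\hat t^{\,2}}n\sum_{i\in I^*}\frac{X_i\otimes X_i}{\rho_i^2},$$

with $\widetilde C=\widehat C$ unless $\hat t>0$ and $2<\hat\alpha<\infty$. Construct $\widetilde A$ from the eigenfunctions of $\widetilde C$, and put

$$\widetilde D_n=\widehat D_n(\widetilde A),\qquad\tilde\sigma_n^2=\frac1k\sum_{i\in I(\widetilde A)}g(\widetilde AX_i)^2-\widetilde D_n^2 .$$

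No new tuning parameter is involved.

**Theorem 4.** *Suppose that Assumptions 1 and 3 hold and $\alpha>2$. Then*

$$\sqrt k\big(\widetilde D_n-\widehat D_n(A)\big)\xrightarrow{P}0,\qquad\sqrt k(\widetilde D_n-D)\Rightarrow\sigma N,\qquad\tilde\sigma_n^2\xrightarrow{P}\sigma^2.$$

If $\sigma>0$, the usual normal confidence interval based on $\widetilde D_n$ and $\tilde\sigma_n$ is thus asymptotically valid on both sides of $\alpha=4$.

## 4. Preliminary results

For an admissible $h$ and a level $u_n$, define

$$f_B(x)=h(Bx)I_{|Bx|>u_n},\qquad T_n(h,B)=\frac1k\sum_{i=1}^nf_B(X_i),\qquad G_n=\sqrt k\,T_n(g-D,A).$$

The level $u_n$ is that of Assumption 2 when that assumption is imposed. Otherwise it is the one constructed in the following lemma.

**Lemma 1.** *Suppose that Assumption 1 holds, and put $L=2\|A\|+2$. There are $u_n$ and $t_n\asymp b(n/k)$ such that, with $\Delta_n=\Delta(t_n)$, the following hold for large $n$, uniformly in $\|B\|\le L$ and $0<\varepsilon\le1$.*

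*(i) $|\mathrm ET_n(h,B)-\mu(h,B)|\le c\Delta_n$.*

*(ii) There is a function $\Phi_{B,\varepsilon}\le2\|h\|_\infty$ such that $|f_{B'}-f_B|\le\Phi_{B,\varepsilon}$ whenever $\|B'-B\|\le\varepsilon$, and $(n/k)\mathrm E\Phi_{B,\varepsilon}(X)\le c(\varepsilon+\Delta_n)$.*

*In particular, Assumption 3 implies Assumption 2.*

**Proof.** Fix $K_0$ with $(K_0m)^{1/\alpha}>4L$, and put

$$t_n=b\Big(\frac n{K_0k}\Big),\qquad a_n=\Big\{m\,\frac nk\bar F(t_n)\Big\}^{1/\alpha},\qquad u_n=a_nt_n .$$

Then $a_n\to(K_0m)^{1/\alpha}$. Let $(Z',Z)$ be the coupling (2) at $r=t_n$. Conditioning on $\Theta$ gives, for $0\le\varepsilon\le2$,

$$\Pr\big(\big||BZ|-a_n\big|\le\varepsilon\|Z\|\big)\le a_n^{-\alpha}\mathrm E\big[(|B\Theta|+\varepsilon)^\alpha-(|B\Theta|-\varepsilon)_+^\alpha\big]\le c\varepsilon.\tag{6}$$

Since $f_B(x)=0$ for $\|x\|\le t_n$, we have

$$\mathrm ET_n(h,B)=\frac{a_n^\alpha}m\mathrm E\big[h(BZ')I_{|BZ'|>a_n}\big].$$

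With $Z$ in place of $Z'$, the right-hand side equals $\mu(h,B)$. Suppose that $\|Z'-Z\|\le\Delta_n$. The indicators for $Z'$ and $Z$ can then differ only on the event in (6) with $\varepsilon=L\Delta_n$. If both equal 1, the values of $h$ differ by at most $c\Delta_n$, by (3). Together with (2), this proves (i).

By (3), the envelope property in (ii) holds for the minimum of $2\|h\|_\infty$ and

$$\|h\|_\infty I_{||Bx|-u_n|\le\varepsilon\|x\|}+c\varepsilon\frac{\|x\|}{u_n}I_{|Bx|>u_n}.$$

Both terms vanish for $\|x\|\le t_n$. By Karamata's theorem, the second has expectation at most $c\varepsilon k/n$. For the first, note that $||BZ'|-a_n|\le\varepsilon\|Z'\|$ and $\|Z'-Z\|\le\Delta_n$ imply the event in (6) with $\varepsilon+(L+1)\Delta_n$ in place of $\varepsilon$. Its expectation is thus at most $c(\varepsilon+\Delta_n)k/n$.

The last claim follows from (i) with $B=A/s$. □

The next expansion is the main step. It allows any dependence between $A_n$ and the sample.

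**Proposition 2.** *Suppose that Assumption 1 holds, and let $A_n$ be random operators. Assume one of the following.*

*(a) Assumption 3 holds, $k^{-1/2}\le\tau_n\to0$, and $\tau_n^{-1}(A_n-A)$ is tight.*

*(b) Assumption 2 holds, $\tau_n=k^{-1/2}$, and $\sqrt k\,\|A_n-A\|\,b(n/\sqrt k)/b(n/k)\xrightarrow{P}0$.*

*Then*

$$\widehat D_n(A_n)-D=k^{-1/2}G_n+\{D(A_n)-D\}+o_P(\tau_n).\tag{7}$$

**Proof.** Write $T_n^0=T_n-\mu$. We will verify that, for $h\in\{1,g\}$ and every $K>0$,

$$\sup_{|s-1|\le K\tau_n}\big|T_n^0(h,A_n/s)-T_n^0(h,A)\big|=o_P(\tau_n).\tag{8}$$

*Step 1: (8) implies (7).* In both cases $\|A_n-A\|=O_P(\tau_n)$ and $T_n^0(1,A)=O_P(k^{-1/2})$. Hence, uniformly in $|s-1|\le K\tau_n$,

$$T_n(1,A_n/s)=1-\alpha(s-1)+r_n+o_P(\tau_n),\tag{9}$$

where $r_n=T_n^0(1,A)+\mu(1,A_n)-1=O_P(\tau_n)$ depends on neither $s$ nor $K$.

Let $\hat su_n$ be the $k$th largest of the $|A_nX_i|$. Then $T_n(1,A_n/s)<1$ if and only if $s\ge\hat s$. Taking $s=1\pm K\tau_n$ in (9), with $K$ large, gives $\hat s=1+O_P(\tau_n)$. Moreover,

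$$T_n(1,A_n/\hat s)<1\le T_n\big(1,A_n/(\hat s-\tau_n^2)\big),$$

and by (9) the outer terms differ by $o_P(\tau_n)$. So only $o_P(k\tau_n)$ of the $|A_nX_i|$ equal $\hat su_n$. Using (8) and $\mu(g-D,A)=0$, we obtain

$$\begin{aligned}\widehat D_n(A_n)-D&=T_n(g-D,A_n/\hat s)+o_P(\tau_n)\\&=T_n(g-D,A)+\hat s^{-\alpha}\mu(1,A_n)\{D(A_n)-D\}+o_P(\tau_n).\end{aligned}$$

Since $\hat s^{-\alpha}\mu(1,A_n)\xrightarrow{P}1$ and $D(A_n)-D=O_P(\tau_n)$, relation (7) follows.

*Step 2: (8) in case (a).* By tightness, with probability arbitrarily close to 1, the operators $\tau_n^{-1}(A_n/s-A)$, $|s-1|\le K\tau_n$, all lie in a fixed compact set $\mathcal K$. It is therefore enough to show that

$$\sup_{B\in\mathcal K}\big|T_n^0(h,A+\tau_nB)-T_n^0(h,A)\big|=o_P(\tau_n).$$

For fixed $B$, Lemma 1 shows that the difference has mean $O(\Delta_n)=o(\tau_n)$ and variance $O((\tau_n+\Delta_n)/k)=o(\tau_n^2)$. So it is $o_P(\tau_n)$.

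Cover $\mathcal K$ by finitely many balls of radius $\eta$, with centers $B_r$. On the $r$th ball,

$$\big|T_n^0(h,A+\tau_nB)-T_n^0(h,A+\tau_nB_r)\big|\le\frac1k\sum_{i=1}^n\Phi_{A+\tau_nB_r,\,\eta\tau_n}(X_i)+c\eta\tau_n .$$

The normalized sum has mean at most $c(\eta\tau_n+\Delta_n)$ and variance $o(\tau_n^2)$. The right-hand side is thus at most $c\eta\tau_n+o_P(\tau_n)$, where $c$ does not depend on $\eta$. Now let $\eta\downarrow0$.

*Step 3: (8) in case (b).* For $h=1$ and $h=g+\|g\|_\infty$, the random function

$$x\mapsto\sqrt k\big\{T_n(h,A/(1+x\tau_n))-T_n(h,A)\big\}$$

is monotone. For fixed $x$, Assumption 2 shows that its mean tends to $-\alpha x\mu(h,A)$ and its variance tends to 0. The convergence in probability is therefore uniform on compact sets. This proves (8) for $A_n=A$.

For general $A_n$, condition (b) lets us choose $K_n\to\infty$ and $\varepsilon_n=o(k^{-1/2})$ such that, with $w_n=K_nb(n/\sqrt k)$,

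$$\Pr\big(\|A_n-A\|w_n\le\varepsilon_nu_n\big)\to1.$$

On this event, $|A_nX_i-AX_i|\le\varepsilon_nu_n$ whenever $\rho_i\le w_n$. By (3), $|T_n(h,A_n/s)-T_n(h,A/s)|$ is then at most

$$c\Big\{T_n\Big(1,\frac A{s-\varepsilon_n}\Big)-T_n\Big(1,\frac A{s+\varepsilon_n}\Big)\Big\}+c\varepsilon_nT_n(1,2A)+\frac ck\#\{i:\rho_i>w_n\}.$$

The first term is $o_P(k^{-1/2})$, uniformly in $|s-1|\le K\tau_n$, by the case already proved. The second is $O_P(\varepsilon_n)$. The third is $o_P(k^{-1/2})$ because $n\bar F(w_n)=o(\sqrt k)$. Finally, $\mu(h,A_n/s)-\mu(h,A/s)=O_P(\|A_n-A\|)=o_P(k^{-1/2})$. □

The following perturbation formula is standard; cf. [11, Theorem 4.1].

**Lemma 2.** *Under Assumption 1, let $A_n$ be constructed from the eigenfunctions of a compact nonnegative operator $C_n$. Then, as $\|C_n-C\|\to0$,*

$$A_n-A=\Lambda(C_n-C)+O(\|C_n-C\|^2).$$

**Proof.** Let $(\lambda',v')$ be the $l$th eigenpair of $C_n$, so that $|\lambda'-\lambda_l|\le\|C_n-C\|$. Applying $Q_l$ to $(\lambda_l-C)v'=(C_n-C)v'+(\lambda_l-\lambda')v'$ gives

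$$v'-\langle v',v_l\rangle v_l=Q_l(C_n-C)v'+(\lambda_l-\lambda')Q_l(v'-v_l).$$

Since $\langle v',v_l\rangle\ge0$, it follows that $\|v'-v_l\|=O(\|C_n-C\|)$. Substitute this bound into the identity, and use $1-\langle v',v_l\rangle=\|v'-v_l\|^2/2$. □

For $2<\alpha<4$, the marginal limit of $\widehat C$ in the next lemma was obtained in [11], under an additional nondegeneracy condition. We give a direct proof that also yields the independence.

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold and $\alpha>2$. Then $G_n\Rightarrow\sigma N$ and $\|\widehat C-C\|_{\mathcal S}=O_P(\delta_n)$. If $\mathrm E\rho^4=\infty$, then*

$$\big(G_n,\ \delta_n^{-1}(\widehat C-C)\big)\Rightarrow(\sigma N,S),$$

*with $N$ and $S$ independent.*

**Proof.** The summands of $G_n$ are iid and uniformly $O(k^{-1/2})$. Its mean tends to 0 by Assumption 2, and its variance tends to $\sigma^2$. So $G_n\Rightarrow\sigma N$. If $\mathrm E\rho^4<\infty$, then $\mathrm E\|\widehat C-C\|_{\mathcal S}^2\le\mathrm E\rho^4/n$. It remains to prove the joint convergence.

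*The case $2<\alpha<4$.* Write

$$b(n)^{-2}\sum_{i=1}^n(X_i\otimes X_i-C)=S_n^{>\varepsilon}+S_n^{\le\varepsilon},$$

where the two parts are the centered sums of the terms with $\rho_i>\varepsilon b(n)$ and with $\rho_i\le\varepsilon b(n)$. By Karamata's theorem, $\limsup_n\mathrm E\|S_n^{\le\varepsilon}\|_{\mathcal S}^2\le c\varepsilon^{4-\alpha}$.

The number of indices with $\rho_i>\varepsilon b(n)$ is asymptotically Poisson with mean $\varepsilon^{-\alpha}$. The corresponding normalized terms converge in law to independent copies of $\varepsilon^2Z\otimes Z$. Their means also converge, by uniform integrability, since $\alpha>2$. Hence $S_n^{>\varepsilon}$ converges in law to a centered compound Poisson element $S^\varepsilon$. If the $S^\varepsilon$ are built from a single Poisson process, then $\mathrm E\|S^\varepsilon-S^{\varepsilon'}\|_{\mathcal S}^2\le c\varepsilon^{4-\alpha}$ for $\varepsilon'<\varepsilon$. So they converge as $\varepsilon\downarrow0$, and the limit satisfies (5).

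Now replace each $X_i$ with $\rho_i>\varepsilon b(n)$ by an independent draw from the law of $X$ given $\rho\le\varepsilon b(n)$. The new sample is independent of $S_n^{>\varepsilon}$, and the replacement changes $G_n$ by $O_P(k^{-1/2})$. Therefore $(G_n,S_n^{>\varepsilon})\Rightarrow(\sigma N,S^\varepsilon)$, with independent components. Theorem 3.2 of [1] allows us to let $\varepsilon\downarrow0$.

*The case $\alpha=4$, $\mathrm E\rho^4=\infty$.* The function $H(x)=\mathrm E\min(\rho,x)^4=\int_0^x4r^3\bar F(r)dr$ is slowly varying and tends to infinity, and $x^4\bar F(x)=o(H(x))$. In particular, $b(n)^2/n=o(\delta_n)$.

Put $U_i=X_i\otimes X_i/\rho_i^2$, with $U_i=0$ if $X_i=0$, and $M_i=\min(\rho_i,b(n))^2U_i$. Then $\mathrm E\|X_i\otimes X_i-M_i\|_{\mathcal S}=O(b(n)^2/n)$. We may thus replace $\delta_n^{-1}(\widehat C-C)$ by

$$S_n=\frac1{n\delta_n}\sum_{i=1}^n(M_i-\mathrm EM_i),$$

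whose summands are uniformly $o(1)$. For bounded continuous $f$,

$$\frac{\mathrm E[\min(\rho_1,x)^4f(U_1)]}{H(x)}=\frac1{H(x)}\int_0^x4r^3\,\mathrm E[f(U_1)I_{\rho_1>r}]\,dr\to\mathrm Ef(\Theta\otimes\Theta).$$

Since $\mathrm EM_i$ is bounded, the covariance operators of $S_n$ converge weakly to that of $S$, and their traces converge to its trace. Hence $S_n$ is tight. For fixed $\Psi$, Karamata's theorem gives

$$\big|\mathrm{Cov}(G_n,\langle S_n,\Psi\rangle_{\mathcal S})\big|\le\frac{c\,u_n^2k/n}{\sqrt k\,\delta_n}\le c\Big\{\frac{u_n^4\bar F(u_n)}{H(u_n)}\Big\}^{1/2}\to0 .$$

Lindeberg's theorem and the Cramér–Wold device complete the proof. □

## 5. Proofs of the results of Section 3

**Proof of Theorem 1.** The law of large numbers in $\mathcal S$ and Lemma 2 give $\|\widehat A-A\|\xrightarrow{P}0$, so we consider a general $A_n$.

Fix $s\in[1/2,2]$. By Lemma 1(i) and Chebyshev's inequality, $T_n(h,A/s)\xrightarrow{P}s^{-\alpha}\mu(h,A)$. On the event $\|A_n-A\|\le\varepsilon/2$, Lemma 1(ii) bounds $|T_n(h,A_n/s)-T_n(h,A/s)|$ by a variable with mean at most $c(\varepsilon+\Delta_n)$. Since $\Delta_n\to0$ and $\varepsilon$ is arbitrary,

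$$T_n(h,A_n/s)\xrightarrow{P}s^{-\alpha}\mu(h,A).$$

Taking $h=1$ and $s$ close to 1 shows that only $o_P(k)$ terms are tied with the $k$th largest. One of the sets $I(A_n)$ and $\{i:|A_nX_i|>u_n\}$ contains the other, so

$$|\widehat D_n(A_n)-T_n(g,A_n)|\le\|g\|_\infty|T_n(1,A_n)-1|\xrightarrow{P}0.\qquad\square$$

**Proof of Theorem 2.** Lemmas 2 and 3 give $\|\widehat A-A\|=O_P(\delta_n)$. By (4), Proposition 2(b) applies, and $D(\widehat A)-D=O_P(\delta_n)=o_P(k^{-1/2})$. Hence $\sqrt k(\widehat D_n-D)=G_n+o_P(1)\Rightarrow\sigma N$.

By Potter's bounds, the left-hand side of (4) is $O(k^{(\alpha+1)/(2\alpha)}n^{-\beta+\eta})$ for every $\eta>0$. This proves the last claim. □

**Proof of Theorem 3.** Apply Proposition 2(a) with $\tau_n=\max(k^{-1/2},\delta_n)$. If $\omega=0$, then $\tau_n^{-1}(\widehat A-A)\xrightarrow{P}0$, which implies tightness. Part (i) then follows from (7).

If $\omega>0$, then $\mathrm E\rho^4=\infty$, and Lemmas 2 and 3 give

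$$\big(G_n,\ \delta_n^{-1}(\widehat A-A)\big)\Rightarrow(\sigma N,\Lambda(S)).$$

In particular, the tightness condition holds. We have

$$D(B)-D=\frac{\mathrm E\,\phi(B\Theta)}{m\,\mu(1,B)},\qquad\mathrm E\,\phi(A\Theta)=0 .$$

The function $\phi$ is locally Lipschitz and has one-sided directional derivatives everywhere, with $\phi'(0;z)=0$. By dominated convergence, $\{D(A+tB)-D\}/t\to\dot D(B)$ as $t\downarrow0$. Since $D(\cdot)$ is Lipschitz near $A$, also $\{D(A+\delta_nB_n)-D\}/\delta_n\to\dot D(B)$ whenever $B_n\to B$. The extended continuous mapping theorem yields

$$\big(G_n,\ \delta_n^{-1}\{D(\widehat A)-D\}\big)\Rightarrow(\sigma N,V).$$

Parts (ii) and (iii) now follow from (7). □

**Proof of Theorem 4.** Put $t=b(n/k)$ and $q_n=kt^2/n$. Then $q_n\sim t^2\bar F(t)\to0$. We will show that

$$\|\widetilde C-C\|_{\mathcal S}=O_P\big(\sqrt{q_n/k}\big)=o_P(k^{-1/2}).\tag{10}$$

Let $\Delta=\Delta(t/2)=o(k^{-1/2})$ and $\Sigma=\mathrm E[\Theta\otimes\Theta]$, and define $U_i$ as in the proof of Lemma 3. By (2), for $r\ge t/2$ and $1\le s\le4$,

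$$\Big|\frac{\bar F(sr)}{\bar F(r)}-s^{-\alpha}\Big|\le c\Delta,\qquad\big\|\mathrm E[U_1\mid\rho_1>r]-\Sigma\big\|_{\mathcal S}\le c\Delta.\tag{11}$$

Since $\bar F(t)\le k/n\le\bar F(t-)$, the first bound with $r=t/2$ gives

$$\frac nk\bar F(st)=s^{-\alpha}+O(\Delta)\quad\text{uniformly in }s\in[1/2,2].\tag{12}$$

Iterating the first bound in (11) along $t,2t,4t,\dots$ gives

$$\Big|s^\alpha\frac{\bar F(st)}{\bar F(t)}-1\Big|\le c\Delta(1+\log s)s^{c\Delta},\qquad s\ge1 .$$

Because $\alpha>2$ and $\Delta\to0$, we can integrate this inequality to obtain

$$\frac nk\mathrm E\log_+\frac\rho t=\frac1\alpha+O(\Delta),\qquad\frac nk\mathrm E\log_+^2\frac\rho t=O(1),\tag{13}$$

and

$$C-\mathrm E[\min(\rho_1,t)^2U_1]=\int_t^\infty2r\,\mathrm E[U_1I_{\rho_1>r}]\,dr=q_n\Big\{\frac{2\Sigma}{\alpha-2}+O(\Delta)\Big\}.\tag{14}$$

By (12), the number of $\rho_i$ exceeding $(1+xk^{-1/2})t$ is $k-\alpha x\sqrt k+O_P(\sqrt k)$. The asymptotic bound on the remainder does not depend on the fixed number $x$. Hence $\hat t/t=1+O_P(k^{-1/2})$, and the set $J=\{i:\rho_i>t\}$ has $k+O_P(\sqrt k)$ elements. One of $J$ and $I^*$ contains the other. So (11), (12) and Chebyshev's inequality give

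$$\frac1k\sum_{i\in I^*}U_i=\Sigma+O_P(k^{-1/2}).$$

Next, $\hat\alpha^{-1}=k^{-1}\sum_{i=1}^n\log_+(\rho_i/\hat t)$. Replacing $\hat t$ by $t$ affects only the terms with $i\in I^*\cup J$, each by at most $|\log(\hat t/t)|$. By (13), $\hat\alpha=\alpha+O_P(k^{-1/2})$.

With probability tending to 1, therefore,

$$\widetilde C=\frac1n\sum_{i=1}^n\min(\rho_i,\hat t)^2U_i+\frac2{\hat\alpha-2}\,\frac{\hat t^{\,2}}n\sum_{i\in I^*}U_i .$$

The second term equals $q_n\{2\Sigma/(\alpha-2)+O_P(k^{-1/2})\}$. In the first term, replacing $\hat t$ by $t$ causes an error $O_P(q_nk^{-1/2})$. The resulting average has variance at most $t^2\mathrm E\rho^2/n=O(q_n/k)$. Combining these facts with (14) proves (10).

By Lemma 2, $\sqrt k\|\widetilde A-A\|\xrightarrow{P}0$. Proposition 2(a) with $\tau_n=k^{-1/2}$, applied to $\widetilde A$ and to $A$, shows that both $\sqrt k(\widetilde D_n-D)$ and $\sqrt k(\widehat D_n(A)-D)$ equal $G_n+o_P(1)$. The consistency of $\tilde\sigma_n^2$ follows from Theorem 1 applied to $g$ and $g^2$. □

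**Proof of Proposition 1.** We attach a large third score to some curves that lie just below the threshold. The error in $\widehat A$ then pushes about half of them above it.

*Step 1: construction.* Since $\gamma>\kappa(\alpha)$, we can choose $p$ and $q$ with

$$\frac{\alpha\beta}{\alpha+1}<p<\min\Big(\beta,\frac\gamma2\Big),\qquad\beta-p<q<\frac p\alpha .$$

Let $W$, $\vartheta$ and $\eta$ be independent. Here $\eta$ is a symmetric random sign, and $\vartheta$ is uniform on the six points $\pm(1,0)$, $\pm(1,1)/\sqrt2$, $\pm(1,-1)/\sqrt2$. Put $\theta^*=(1,1)/\sqrt2$ and

$$u_n=(n/k)^{1/\alpha},\qquad\varepsilon_n=n^{-p},\qquad w_n=n^qu_n,$$

$$\Omega_n=\{(1-\varepsilon_n)u_n<W\le u_n,\ \vartheta=\theta^*\}.$$

Then $\Pr(\Omega_n)\sim\alpha\varepsilon_nk/(6n)$, so $w_n^\alpha\Pr(\Omega_n)\to0$. Choose an infinite set $\mathcal N$ of integers with $\varepsilon_n\le1/2$, so sparse that:

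- $\sum_{n\in\mathcal N}w_n^\alpha\Pr(\Omega_n)<1/12$;
- $w_{n'}\le u_n/8$ for all $n'<n$ in $\mathcal N$;
- $n\sum_{n'\in\mathcal N,\,n'>n}\Pr(\Omega_{n'})\to0$ along $\mathcal N$.

The events $\Omega_n$, $n\in\mathcal N$, are disjoint. Set $\zeta=w_n$ on $\Omega_n$ for $n\in\mathcal N$, and $\zeta=W/2$ elsewhere. For orthonormal $v_1,v_2,v_3$, let

$$X=W\vartheta_1v_1+W\vartheta_2v_2+\eta\zeta v_3 .$$

The three coordinates are centered and uncorrelated, with variances

$$\lambda_1=\tfrac23\mathrm EW^2,\qquad\lambda_2=\tfrac13\mathrm EW^2,\qquad\lambda_3\le\tfrac14\mathrm EW^2+\tfrac1{12}<\lambda_2 .$$

Let $X^0$ be defined in the same way with $\zeta=W/2$ everywhere. Both curves have norm at most $2w_n$ on $\Omega_n$, so

$$\Pr\big(X\ne X^0,\ \max(\|X\|,\|X^0\|)>t\big)\le(2/t)^\alpha\sum_{n\in\mathcal N,\ 2w_n>t}w_n^\alpha\Pr(\Omega_n)=o(t^{-\alpha}).$$

Thus $X$ is regularly varying, with the same limit as $X^0$. Since $Y=W\vartheta$, Assumptions 1 and 2 hold, with $D=0$ and $\sigma^2=1/6$.

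*Step 2: the error in $\widehat A$.* Let $z_n=\theta^*\cdot\widehat Av_3$. By Lemmas 2 and 3,

$$z_n=\frac1{\sqrt2\,n}\sum_{i=1}^n\eta_i\zeta_iW_i\Big(\frac{\vartheta_{i1}}{\lambda_1-\lambda_3}+\frac{\vartheta_{i2}}{\lambda_2-\lambda_3}\Big)+O_P(\delta_n^2).$$

Hence $z_n/\delta_n$ converges to a nondegenerate stable or normal law. This follows from Lemma 3 if $\alpha\le4$, and from the central limit theorem if $\alpha>4$. The limit has no atom at 0. Since $\beta-p<q<\beta$,

$$n^q|z_n|/\varepsilon_n\xrightarrow{P}\infty,\qquad n^q\|\widehat A-A\|\xrightarrow{P}0.\tag{15}$$

*Step 3: the sample scores.* From now on $n\to\infty$ in $\mathcal N$, and inequalities hold with probability tending to 1. Write $\widehat Y_i=\widehat AX_i$ and $\widehat R_i=|\widehat Y_i|$, and let $\widehat R_{(k)}$ be the $k$th largest of the $\widehat R_i$. Choose $x_n=o(\varepsilon_n)$ with $k^{-1/2}+\delta_n=o(x_n)$.

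No observation falls in an $\Omega_{n'}$ with $n'\in\mathcal N$, $n'>n$. Those with $n'<n$ have $\max(W_i,\widehat R_i)\le u_n/4$ and play no role below. Call $i$ *special* if the $i$th observation falls in $\Omega_n$, and *ordinary* if it falls in no $\Omega_{n'}$, $n'\in\mathcal N$.

Uniformly over ordinary $i$,

$$\widehat R_i=W_i(1+o_P(x_n)),\qquad g(\widehat Y_i)=g(\vartheta_i)+o_P(x_n).\tag{16}$$

Uniformly over special $i$,

$$\widehat Y_i/u_n=\theta^*+\eta_in^q\widehat Av_3+O_P(\varepsilon_n).$$

By (15), each special index has $g(\widehat Y_i)=1/2+o_P(1)$. Those with $\eta_iz_n>0$ also satisfy $\widehat R_i\ge\theta^*\cdot\widehat Y_i>(1+2\varepsilon_n)u_n$. For each value of $\eta_i$, there are $(\alpha/12+o_P(1))k\varepsilon_n$ special indices.

*Step 4: the estimator.* We use the bounds

$$\sup_{s\ge1/2}\big|\#\{i:W_i>su_n\}-ks^{-\alpha}\big|=O_P(\sqrt k),\qquad\sup_{s\ge1}\Big|\sum_{i=1}^ng(\vartheta_i)I_{W_i>su_n}\Big|=O_P(\sqrt k).\tag{17}$$

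The first is the Kolmogorov–Smirnov bound, applied conditionally on the number of $W_i$ exceeding $u_n/2$. The second is Kolmogorov's maximal inequality, applied conditionally on the $W_i$.

The number of ordinary indices with $W_i>(1-x_n)u_n$ is $k\{1+(5\alpha/6+o_P(1))x_n\}>k$. By (16), $\widehat R_{(k)}\ge(1-2x_n)u_n$.

An index with $\widehat R_i>(1+2\varepsilon_n)u_n$ either is special or has $W_i>(1+\varepsilon_n)u_n$. The number of such indices is at most $k\{1-(5\alpha/6+o_P(1))\varepsilon_n\}<k$, so all of them are selected. Since every special index has $g(\widehat Y_i)>0$, the special indices contribute at least $(\alpha/24+o_P(1))k\varepsilon_n$ to $k\widehat D_n$.

Finally, let $s^*=\max(1,\widehat R_{(k)}/u_n)$, which is at most $1+2\varepsilon_n$. By (16), the set of selected ordinary indices differs from $\{i:W_i>s^*u_n\}$ only by indices with $|W_i/u_n-s^*|\le3x_n$. By (17), there are $O_P(kx_n)$ of these. So (16) and (17) show that the ordinary indices contribute $O_P(kx_n)=o_P(k\varepsilon_n)$.

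We conclude that $\widehat D_n\ge(\alpha/24+o_P(1))\varepsilon_n$. The claim follows because $D=0$ and $\sqrt k\,\varepsilon_n\to\infty$. □
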